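# A DKW inequality for branching tours of regenerative Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical CDF of a regenerative Markov chain generally needs tour lengths of finite variance in order to converge at rate $n^{-1/2}$. We ask whether the same simulator can do better when unfinished tours may be copied. It can, by a rule with no tuning parameters: duplicate a tour whenever its age reaches a power of 4, and halve its weight.

Suppose that the tour length has a tail of order $t^{-\alpha}$, and that long tours are not decided by their first steps, in a sense that can be checked with drift functions. Then the rule gives a data-dependent confidence band of width $O(n^{-1/2})$ as soon as $\alpha>3/2$. For $1<\alpha\le 3/2$ it improves the error from $n^{-(\alpha-1)/\alpha}$ to $n^{-(\alpha-1)}$, with an extra logarithm at $\alpha=3/2$. No procedure based on simulating the chain achieves better rates. For random walk Metropolis on a Student target, the $n^{-1/2}$ rate now holds whenever the target has a finite mean.

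## 1 Introduction

This paper studies how to spend a simulation budget when estimating a stationary distribution function. Let $P$ be a Markov kernel on $\mathcal X$ with a minorization $P(x,\cdot)\ge s(x)\nu(\cdot)$, and put $Q(x,\cdot)=P(x,\cdot)-s(x)\nu(\cdot)$. A *tour* starts at $X_1\sim\nu$. From a state $x$ it moves according to $Q(x,\cdot)$, and with the remaining probability $s(x)$ it ends in a regeneration [15, 16]. Its states are $X_1,\dots,X_T$, and we call $t$ the *age* of $X_t$. When $\mathbf ET<\infty$, the measure

$$
\pi(\cdot)=\frac1{\mathbf ET}\sum_{t\ge1}\mathbf P(T\ge t,\ X_t\in\cdot)\tag{1.1}
$$

is stationary. Given an observable $\theta:\mathcal X\to\mathbf R$, we want to estimate $F(x)=\pi(\theta\le x)$ uniformly in $x$. We measure cost in *calls*, where a call is one draw from $\nu$ or one step from a given state.

Jerison [10] obtains a data-dependent Dvoretzky–Kiefer–Wolfowitz (DKW) inequality by sorting the sample path by age and estimating the terms of (1.1) separately. Out of $K$ tours, about $K\,\mathbf P(T\ge t)$ reach age $t$. Ages that no tour reaches are covered by an a priori exponential tail bound. If the tail is instead of order $t^{-\alpha}$ with $\alpha<2$, these unseen ages carry more than $K^{-1/2}$ of the mass of $\pi$.

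The number of samples at each age need not be left to the chain, however. By the Markov property, an unfinished tour can be continued more than once. *Can copying tours according to their age improve the rate of convergence, and by how much?*

Copying cannot help if the length of a tour is settled at its first step. To measure this effect, call two tours *$j$-twins* if they coincide up to age $j$ and then evolve independently. Write $T,T'$ for their lengths. We assume that $j$-twins satisfy

$$
\mathbf P(T\ge t,\ T'\ge t)\le B\,t^{-\alpha}\,(j/t)^{\beta}\qquad\text{for all }1\le j\le t,\tag{1.2}
$$

where $B\ge1$, $\alpha>1$ and $0\le\beta\le\alpha$. The case $j=t$ is the tail bound $\mathbf P(T\ge t)\le Bt^{-\alpha}$, and when $\beta=0$ the condition says nothing more. Section 1.2 gives drift conditions under which $\beta=\alpha$.

A *branching tour* is run like an ordinary tour, except that each step leading to one of the ages $4,16,64,\dots$ is taken twice, independently, and both results are continued. Each branch stops when it regenerates. A state of age $t$ receives weight $2^{-\ell(t)}$, where $\ell(t)=\lfloor\log_4t\rfloor$. Let $\zeta$ be the resulting weighted sum of point masses, and let $W=\zeta(\mathcal X)\ge1$ be its total weight.

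**Theorem 1.1.** *Assume (1.2) with $\alpha>3/2$ and $\beta>1/2$. Then a branching tour uses at most $2B\sum_{t\ge1}t^{1/2-\alpha}$ calls on average, and*

$$
\mathbf EW^2\le H:=\frac{192\,B}{(1-2^{1/2-\beta})^2\,(1-4^{3/2-\alpha})}.
$$

*Take $K$ independent branching tours $\zeta_1,\dots,\zeta_K$, with weights $W_1,\dots,W_K$, and set*

$$
\hat F(x)=\frac{\sum_k\zeta_k(\theta\le x)}{\sum_kW_k}.
$$

*Let $0<\delta<1$ and $L=\log(10/\delta)$. With probability at least $1-\delta$,*

$$
\sup_{x}|\hat F(x)-F(x)|\le\frac{4\sqrt{L\sum_kW_k^2}}{\sum_kW_k}+\frac{52\,L}{\sum_kW_k}\left(\frac{HK}{L}\right)^{2/(2\alpha+1)}.\tag{1.3}
$$

### 1.1 Size of the error

The number $n$ of calls in Theorem 1.1 grows linearly in $K$, so the first term of (1.3) has order $\sqrt{L/n}$. It is computed from the sample alone. The a priori constants occur only in the second term, whose order is $(L/n)^{(2\alpha-1)/(2\alpha+1)}$. For fixed $\delta$ this is $o(n^{-1/2})$. All of this holds for $3/2<\alpha\le2$, where $T$ itself may have infinite variance.

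The number 4 has a simple explanation. Suppose we keep about $t^\eta$ copies of a tour at age $t$, with $\eta<\beta$. Our bounds on the mean cost and on $\mathbf EW^2$ then have the sizes

$$
\sum_tt^{\eta-\alpha}\qquad\text{and}\qquad\sum_tt^{1-\alpha-\eta}.
$$

Both converge when $2-\alpha<\eta<\alpha-1$. Whenever this interval is nonempty, it contains $\eta=1/2$.

The same rule works for smaller $\alpha$ if we fix the budget. Given $n$ calls, let $k$ be the least odd integer with $k\ge3\log(1/\delta)$, and make $k$ independent runs of $\lfloor n/k\rfloor$ calls each. In each run, grow branching tours one after another and compute $\hat F$ from those that finish. If none finishes, use any CDF. Let $\hat F_{\rm med}$ be the pointwise median of the $k$ results. This estimator does not use $B$, $\alpha$ or $\beta$. Define

$$
r_\alpha(N)=\begin{cases}N^{-1/2}&\alpha>3/2,\\ N^{-1/2}\log(eN)&\alpha=3/2,\\ N^{1-\alpha}&1<\alpha<3/2.\end{cases}
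$$

**Theorem 1.2.** *Assume (1.2) with $\beta>1/2$. Let $0<\delta\le1/20$ and $N=n/\log(1/\delta)\ge4$. With probability at least $1-\delta$,*

$$
\sup_x|\hat F_{\rm med}(x)-F(x)|\le C_{\alpha,\beta}\,B\,r_\alpha(N).
$$

### 1.2 Drift functions

Condition (1.2) follows from one-step estimates.

**Lemma 1.3.** *Suppose that $s\ge\varepsilon>0$ on a nonempty set $S$. Let $\alpha>1$, and let $V,U:\mathcal X\to[1,\infty)$ satisfy $V^\alpha\le U$ and*

$$
PV\le V-c+b\mathbf 1_S,\qquad PU\le U+b\mathbf 1_S,\qquad PU^2\le U^2+b\,U^{2-1/\alpha}\tag{1.4}
$$

*for constants $b,c>0$. Then (1.2) holds with $\beta=\alpha$ and with a finite $B$ that can be computed from $\alpha,b,c,\varepsilon$ and $\nu(U^2)$.*

The usual polynomial drift condition $PU\le U-c'U^{1-1/\alpha}+b\mathbf 1_S$ of [8] implies the first two inequalities, with $V=U^{1/\alpha}$. The third is the additional requirement. It limits the upward jumps of $U$.

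**Corollary 1.4.** *Consider random walk Metropolis on $\mathbf R^d$ with $N(0,\sigma^2I)$ proposal increments and target density proportional to $(1+|x|^2)^{-(d+\tau)/2}$, where $\tau>0$. Take $s=\varepsilon\mathbf 1_S$ and $\nu$ uniform on $S$, for a sufficiently large ball $S$ and a suitable $\varepsilon>0$.*

1. *Condition (1.2) holds with $\alpha=\beta=1+\tau/2$. Hence, for every observable and fixed $\delta$, the error of $\hat F_{\rm med}$ is $O(n^{-1/2})$ if $\tau>1$, is $O(n^{-1/2}\log n)$ if $\tau=1$, and is $O(n^{-\tau/2})$ if $\tau<1$.*
2. *Run the ordinary chain from $\nu$ for $n$ steps. For some $c>0$ not depending on $n$, the empirical CDF of the first coordinate has uniform error at least $c\,n^{-\tau/(2+\tau)}$ with probability at least $1/2$.*

For a Cauchy target, copying thus reduces the error from at least order $n^{-1/3}$ to $O(n^{-1/2}\log n)$, with no change to the kernel.

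### 1.3 Concentration inequalities and splitting methods

The classical DKW inequality [5, 13] concerns independent data. Versions for regenerative chains with exponential tails appear in [3, 10], and self-normalized Bernstein inequalities for regenerative processes appear in [2]. For polynomial tails, the central limit theorem is studied in [8, 9]. Brešar, Mijatović and Roberts [4] give necessary conditions for it and apply them to random walk Metropolis on heavy-tailed targets. These works analyze the ordinary sample path. Theorem 1.5(c) below shows that when $\alpha<2$, no estimator based on that path can attain the rates of Theorem 1.2 under (1.2).

The exponential tail bound of [10] implies (1.2) for all $\alpha$ and $\beta$. In that case the leading term of (1.3) avoids the factors $\log n$ and $\delta^{-1/2}$ in [10], although our remainder decays more slowly. That gain comes from standard symmetrization and empirical Bernstein arguments [12, 14]. Branching is what allows the heavy tails.

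Copying trajectories and dividing their weights is the splitting method, which goes back to Kahn and Harris [11]. Aldous and Vazirani [1] copy surviving particles level by level in order to reach deep vertices of a tree. The closest work on stationary averages is that of Webber, Aristoff and Simpson [18]. They determine how far splitting and killing can reduce the asymptotic variance of MCMC, using allocations that depend on the state, in a setting where the rate is already $n^{-1/2}$. The balance of cost against variance across levels, with its three regimes, is familiar from multilevel Monte Carlo [7].

To our knowledge, the new contributions are the change of rate obtained by splitting on the regeneration age, the threshold $3/2$, and the matching lower bounds.

### 1.4 Sharpness

Fix $B,\alpha,\beta$. Let $R(n,\delta)$ be the infimum of the radii $r$ for which some procedure, using at most $n$ calls, has uniform error at most $r$ with probability at least $1-\delta$ for every chain satisfying (1.2) and every observable. The procedure may know $\mathcal X,\theta,B,\alpha,\beta$. It may choose its calls adaptively, even at states that it has not visited. Define $R_0(n,\delta)$ in the same way for procedures that see only $n$ independent ordinary tours.

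**Theorem 1.5.** *There are $c,N_0>0$, depending only on $\alpha$ and $\beta$, such that the following hold whenever $0<\delta\le1/20$ and $N=n/\log(1/\delta)\ge N_0$.*

*(a) $R(n,\delta)\ge c\,r_\alpha(N)$.*

*(b) If $\alpha+\beta<2$, then $R(n,\delta)\ge c\,N^{-(\alpha-1)/(\alpha-\beta)}$. If $\alpha+\beta=2$, then $R(n,\delta)\ge c\sqrt{\log(N)/N}$.*

*(c) $R_0(n,\delta)\ge c\,N^{-(\alpha-1)/\alpha}$.*

By (a), Theorem 1.2 is optimal in both $n$ and $\delta$, including the logarithm at $\alpha=3/2$. By (b) with $\beta=0$, a tail bound alone permits no improvement on the ordinary rate. Part (c) is a polynomial version of the unseen long tour discussed in [10], and is analogous to the lower bound for heavy-tailed means in [6].

The next result determines the best exponent for all values of the parameters.

**Corollary 1.6.** *Fix $0<\delta\le1/20$. Then $R(n,\delta)=O(n^{-1/2})$ if and only if $\alpha>3/2$ and $\alpha+\beta>2$. In that case $\hat F_{\rm med}$ attains this rate. In general,*

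$$
R(n,\delta)=n^{-\kappa+o(1)},\qquad \kappa=\min\left\{\frac12,\ \alpha-1,\ \frac{\alpha-1}{\alpha-\beta}\right\},
$$

*where the last entry is $+\infty$ if $\beta=\alpha$.*

### 1.5 Discussion

Inverting (1.3) gives simultaneous confidence intervals for the quantiles of $\theta$. Under the hypotheses of Theorem 1.1, branching tours are iid and have finite mean cost and square-integrable weight. The usual regenerative central limit theorem and standard errors therefore apply to them for every bounded observable.

Our lower bounds concern access to the chain through its simulator. A user who can evaluate the target density may also change the sampler, for instance by using heavy-tailed proposals [9]. Branching requires no such redesign.

We have not optimized the constants or the remainder in (1.3). When $\beta\le1/2$ and $\alpha+\beta\le2$, Corollary 1.6 identifies only the exponent. It would also be useful to find the best schedule for unbounded observables, whose size along a tour may grow with age.

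## 2 Proofs of the main results

The lemmas used in this section are proved in Section 3. For Corollary 1.6 we will need slower schedules, so we replace the base 4 by a real number $A\ge4$ and put

$$
\ell(t)=\lfloor\log_At\rfloor,\qquad \eta=\frac{\log2}{\log A}.
$$

The step to age $t$ is taken twice when $\ell(t)>\ell(t-1)$. The rule of Section 1 has $A=4$ and $\eta=1/2$.

For a set $J$ of ages, let $W_J$ be the total weight of the states with ages in $J$. A branching tour is *cut at age $M$* if no steps are taken from its states of age $M$. Let $c_M$ be the expected number of calls for such a tour, and let $v_M=\mathbf EW_{\{1,\dots,M\}}^2$.

**Lemma 2.1.** *The weighted states of age $t$ form a random measure with mass at most 1 and mean $\mathbf P(T\ge t,\ X_t\in\cdot)$. In particular, $\mathbf E\zeta=(\mathbf ET)\pi$. Under (1.2), for $1\le M\le\infty$,*

$$
c_M\le2B\sum_{t\le M}t^{\eta-\alpha}.
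$$

The main estimate is the following bound on the second moment.

**Lemma 2.2.** *Assume (1.2) with $\beta>\eta$. For every set $J$ of ages,*

$$
\mathbf EW_J^2\le\frac{12A^2B}{\big(1-\sqrt{2A^{-\beta}}\big)^2}\sum_{l\in\ell(J)}A^{l(2-\alpha-\eta)}.
$$

For a finite signed measure $D$ on $\mathcal X$, write

$$
\|D\|=\sup_x\max\{|D(\theta\le x)|,\ |D(\theta>x)|\}.
$$

**Lemma 2.3.** *Let $\mu,\mu'$ be finite nonzero measures, and let $G,G'$ be the CDFs of $\theta$ under their normalizations. Then $\sup_x|G(x)-G'(x)|\le\|\mu-\mu'\|/\mu(\mathcal X)$.*

**Lemma 2.4.** *Let $\zeta_k$ be any iid random measures with integrable masses $W_k\ge1$, and put $D_K=\sum_{k\le K}(\zeta_k-\mathbf E\zeta_k)$. Then*

$$
\mathbf E\|D_K\|^2\le16K\,\mathbf EW_1^2.
$$

*If $W_k\le b$, then for each $L>0$, with probability at least $1-9e^{-L}$,*

$$
\|D_K\|\le3\sqrt{L\sum_kW_k^2}+\frac{25}4\,bL.
$$

*Proof of Theorem 1.1.* The bounds on the cost and on $\mathbf EW^2$ are Lemmas 2.1 and 2.2. If $K<L$, the first term of (1.3) exceeds 1 by Cauchy–Schwarz, so assume $K\ge L$.

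Let $a$ be the least power of 4 with $a^{\alpha+1/2}\ge HK/L$. Then $1\le a\le4(HK/L)^{2/(2\alpha+1)}$. Each age has weight at most 1, so $(W-a)_+\le W_{\{t\ge a\}}$. Lemma 2.2 gives

$$
\mathbf E(W-a)_+^2\le Ha^{3/2-\alpha}\le a^2L/K.
$$

By Markov's inequality and the bound $(y-a)_+\le y^2/(4a)$,

$$
K\,\mathbf P(W>2a)\le L,\qquad K\,\mathbf E(W-2a)_+\le aL/4.\tag{2.1}
$$

The number of indices $k$ with $W_k>2a$ is therefore binomial with mean at most $L$. It exceeds $3L$ with probability at most $e^{-3L+(e-1)L}\le e^{-L}$. Outside this event,

$$
\sum_k(W_k-2a)_+\le\sqrt{3L\sum_k(W_k-2a)_+^2}.\tag{2.2}
$$

Apply Lemma 2.4, with $b=2a$, to the measures $(1\wedge 2a/W_k)\,\zeta_k$. The discarded mass and its expectation are bounded in (2.2) and (2.1). So, with probability at least $1-10e^{-L}=1-\delta$,

$$
\begin{aligned}
\Big\|\sum_k\zeta_k-K(\mathbf ET)\pi\Big\|&\le3\sqrt{L\sum_k(W_k\wedge2a)^2}+\sqrt{3L\sum_k(W_k-2a)_+^2}+13aL\\
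&\le\sqrt{12L\sum_kW_k^2}+13aL.
\end{aligned}
$$

Lemma 2.3 and the upper bound on $a$ give (1.3). ∎

For a fixed budget, we must allow for the random number of finished tours.

**Lemma 2.5.** *Assume (1.2). Construct $\hat F_{\rm med}$ from branching tours with base $A$, cut at age $M$, with $n'=\lfloor n/k\rfloor\ge1$ calls per run. With probability at least $1-\delta$,*

$$
\sup_x|\hat F_{\rm med}(x)-F(x)|\le91\sqrt{\frac{c_Mv_M}{n'}}+\frac{B\,M^{1-\alpha}}{\alpha-1}.
$$

*Proof of Theorem 1.2.* We have $3\log(1/\delta)\le k\le4\log(1/\delta)$, so $n'\ge1$ and $N/8\le n'\le N/3$. A run cannot reach age $M=n'+1$, so cutting at that age does not change the estimator. By Lemmas 2.1 and 2.2 with $A=4$, both $c_M$ and $v_M$ are at most $C_{\alpha,\beta}B\sqrt{n'}\,r_\alpha(n')$. Also $M^{1-\alpha}\le r_\alpha(n')$. Apply Lemma 2.5. ∎

The lower bounds compare pairs of chains.

**Lemma 2.6.** *Let $0<\delta\le1/20$ and $N=n/\log(1/\delta)$. Consider two chains on the same countable space that satisfy (1.2) with $B=1$, and suppose that $\theta(X_t)=t$ along the tours of both. Let $\Delta$ be the absolute difference of their mean tour lengths. If, for every call, the response under the second chain has relative entropy at most $1/(2N)$ with respect to the response under the first, then*

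$$
R(n,\delta)\ge\frac12\Big(\frac{\alpha-1}{\alpha}\Big)^2\Delta.
$$

*The same bound holds for $R_0(n,\delta)$ if the entropy condition holds for one whole tour.*

*Proof of Theorem 1.5.* A sequence $1=G_1\ge G_2\ge\cdots\ge0$ defines a chain on the positive integers, with $\nu=\delta_1$ and $Q(t,t+1)=G_{t+1}/G_t$. Here $0/0=0$, and the remaining probability is that of regeneration. The left side of (1.2) equals $G_t^2/G_j$. If $t^\alpha G_t$ is nonincreasing, then (1.2) holds with $B=1$ and every $\beta\le\alpha$. For (a) and (c), the first chain has $G_t=t^{-\alpha}$.

(a) Let the second chain have

$$
\tilde G_t=t^{-\alpha}\exp\Big(-\sum_{i<t}\lambda_i\Big),\qquad\lambda_i=\frac1{\sqrt{2iN}}.
$$

At state $i$, the two survival probabilities are $g=(i/(i+1))^\alpha$ and $ge^{-\lambda_i}$. Relative entropy is at most the $\chi^2$ divergence, which is

$$
\frac{g\,(1-e^{-\lambda_i})^2}{1-g}\le i\lambda_i^2=\frac1{2N}.
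$$

For $t\ge2$ we have $\sum_{i<t}\lambda_i\ge\frac12\sqrt{t/N}$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$
\Delta\ge\frac1{4\sqrt N}\sum_{2\le t\le N}t^{1/2-\alpha}\ge c\,r_\alpha(N).
$$

(b) Here $\beta<1<\alpha$. Use states $(m,t)$ with $m\ge0$ and $1\le t\le2^m$. A tour chooses its type $m$ at its first state, with probability $p_m$, and keeps that type. It then reaches age $t$ with probability $t^{-\beta}\mathbf 1\{t\le2^m\}$. Set

$$
p_m=\tfrac12(1-2^{\beta-\alpha})\,2^{-m(\alpha-\beta)}\qquad(m\ge1),
$$

and let $p_0\ge1/2$ be the remaining mass. For $t\ge2$, the left side of (1.2) is

$$
t^{-2\beta}j^\beta\sum_{m:\,2^m\ge t}p_m\le t^{-\alpha}(j/t)^\beta.
$$

Thus (1.2) holds with $B=1$. It continues to hold if mass is moved to type 0.

The mean length of a tour of type $m\ge1$ exceeds that of type 0 by

$$
e_m=\sum_{t=2}^{2^m}t^{-\beta}\ge2^{m(1-\beta)-1}.
$$

Let $m_*$ be the largest $m\ge1$ with $p_m\ge1/(4N)$, which exists for large $N$. For $1\le m\le m_*$, put

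$$
\lambda_m=\frac{e_m}{2\Sigma\sqrt N},\qquad\text{where }\ \Sigma^2=\sum_{m=1}^{m_*}p_me_m^2.
$$

Then $\lambda_m\le1/(2\sqrt{p_mN})\le1$. Form the second chain by moving mass $p_m\lambda_m$ from each of these types to type 0. Only draws from $\nu$ are affected. By Cauchy–Schwarz, their $\chi^2$ divergence satisfies

$$
\sum_mp_m\lambda_m^2+\frac1{p_0}\Big(\sum_mp_m\lambda_m\Big)^2\le2\sum_mp_m\lambda_m^2=\frac1{2N}.
$$

Moreover, $\Delta=\sum_mp_m\lambda_me_m=\Sigma/(2\sqrt N)$. Both claims follow, because $\Sigma^2\ge c\sum_{m=1}^{m_*}2^{m(2-\alpha-\beta)}$ and $2^{m_*}$ has order $N^{1/(\alpha-\beta)}$.

(c) Let $m=\lceil(4N)^{1/\alpha}\rceil$ and $p=m^{-\alpha}$. Obtain the second chain by conditioning the tour length to be less than $m$. Then $\tilde G_t=(t^{-\alpha}-p)_+/(1-p)$, so $t^\alpha\tilde G_t$ is nonincreasing. The relative entropy of one tour is $-\log(1-p)\le2p\le1/(2N)$. Finally,

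$$
\Delta\ge\sum_{t\ge m}t^{-\alpha}\ge c\,N^{-(\alpha-1)/\alpha}.
$$

In each case Lemma 2.6 completes the proof. ∎

*Proof of Corollary 1.6.* The lower bounds follow from Theorem 1.5(a) and (b), since $(\alpha-1)/(\alpha-\beta)\ge1/2$ when $\alpha+\beta\ge2$. Theorem 1.2 gives the upper bounds for $\beta>1/2$.

Because $j\ge1$, condition (1.2) for $(\alpha,\beta)$ implies the same condition for $(\alpha-u,\beta+u)$ when $u\ge0$. If $\beta\le1/2$ and $\alpha+\beta>2$, we can choose $u$ so that $\alpha-u>3/2$ and $1/2<\beta+u\le1$. Theorem 1.2 then gives the rate $n^{-1/2}$.

Now let $0<\beta\le1/2$ and $\alpha+\beta\le2$. Choose $0<\eta<\beta$ and $A=2^{1/\eta}$. Lemma 2.2 gives $v_M=O(M^{2-\alpha-\eta})$. There are two cases.

- If $\beta>\alpha-1$, take $\eta>\alpha-1$. Then $c_M=O(M^{1+\eta-\alpha})$, and Lemma 2.5 with $M=n$ gives error $O(n^{1-\alpha})$.
- If $\beta\le\alpha-1$, then $c_M=O(1)$. Lemma 2.5 with $M=\lceil n^{1/(\alpha-\eta)}\rceil$ gives error $O(n^{-(\alpha-1)/(\alpha-\eta)})$. Let $\eta\uparrow\beta$.

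For $\beta=0$, apply these results to $(\alpha-u,u)$ and let $u\downarrow0$. ∎

For the Metropolis chain, put $\rho(x)=(1+|x|^2)^{1/2}$. We need an expansion of the type used in [9].

**Lemma 2.7.** *For the chain of Corollary 1.4 and each fixed $q>0$,*

$$
P\rho^q-\rho^q=\tfrac12\sigma^2q\,(q-2-\tau)\,\rho^{q-2}+O(\rho^{q-3}).
$$

*Proof of Corollary 1.4.* The chain is irreducible, so the target is its only stationary distribution. For any ball $S$, the density of an accepted move is bounded below on $S\times S$. This gives the minorization. Take

$$
\alpha=1+\tau/2,\qquad V=\rho^2,\qquad U=\rho^{2+\tau}+\rho^{3/2+\tau}.
$$

Then $V^\alpha\le U$, and Lemma 2.7 gives

$$
\begin{aligned}
PV-V&=-\sigma^2\tau+O(\rho^{-1}),\\
PU-U&=-\tfrac14\sigma^2(\tfrac32+\tau)\,\rho^{\tau-1/2}+O(\rho^{\tau-1}),\\
PU^2-U^2&=O(\rho^{2+2\tau})=O(U^{2-1/\alpha}).
\end{aligned}
$$

Hence (1.4) holds when $S$ is large. Lemma 1.3 and Theorem 1.2 prove the first claim.

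The function $U_1=U+b/\varepsilon$ satisfies $QU_1\le U_1$. By the maximal inequality for nonnegative supermartingales, a tour visits $\{|x|>y\}$ with probability at most $\nu(U_1)y^{-2-\tau}$. Take $y=(2n\,\nu(U_1))^{1/(2+\tau)}$. With probability at least $1/2$, none of the first $n$ tours visits this set, and the empirical CDF equals 1 at $y$. On the other hand, $1-F(y)\ge cy^{-\tau}$. ∎

## 3 Proofs of lemmas

*Proof of Lemma 1.3.* Put $V_1=V+b/\varepsilon$ and $U_1=U+b/\varepsilon$. Since $Q\le P$ and $Q1\le1-\varepsilon\mathbf 1_S$, condition (1.4) gives

$$
QV_1\le V_1-c,\qquad QU_1\le U_1,\qquad QU_1^2\le U_1^2+b_1U_1^{2-1/\alpha},
$$

where $b_1=b+2b^2/\varepsilon$. Also $\nu(U^2)<\infty$, because $\varepsilon\nu(U^2)\le PU^2(x)$ for $x\in S$.

Let $g_t=Q^t1$, which is nonincreasing in $t$. Iterating the first inequality gives

$$
\sum_{i\ge0}g_i\le V_1/c\le b_2U_1^{1/\alpha},\qquad b_2=(1+b/\varepsilon)/c.
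$$

By Hölder's inequality and $Q^tU_1\le U_1$,

$$
t\,g_{2t}\le\sum_{i\ge t}g_i\le b_2\,Q^t\big(U_1^{1/\alpha}\big)\le b_2\,U_1^{1/\alpha}g_t^{1-1/\alpha}.
$$

Set $b_3=\max(1,2^\alpha b_2)$. Induction gives $g_t\le(b_3/t)^\alpha U_1$ when $t$ is a power of 2. By monotonicity,

$$
g_t\le(2b_3)^\alpha(t+1)^{-\alpha}\,U_1\qquad(t\ge0).\tag{3.1}
$$

Next let $u_j=\nu Q^{j-1}(U_1^2)$. Hölder's inequality and $\nu Q^{j-1}(U_1)\le\nu(U_1)$ give

$$
u_{j+1}\le u_j+b_1\,\nu(U_1)^{1/\alpha}\,u_j^{1-1/\alpha}.
$$

By concavity, $u_{j+1}^{1/\alpha}\le u_j^{1/\alpha}+b_1\nu(U_1)^{1/\alpha}/\alpha$. Hence $u_j\le(1+b_1)^\alpha\,\nu(U_1^2)\,j^\alpha$.

The left side of (1.2) equals $\nu Q^{j-1}(g_{t-j}^2)$. If $j\le t/2$, then (3.1) bounds it by $(4b_3)^{2\alpha}t^{-2\alpha}u_j$. If $j>t/2$, it is at most

$$
\nu(g_{t-1})\le(2b_3)^\alpha\nu(U_1)\,t^{-\alpha}\le(4b_3)^\alpha\nu(U_1)\,t^{-\alpha}(j/t)^\alpha.
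$$

Both bounds have the required form. ∎

*Proof of Lemma 2.1.* Extend each finished branch by a cemetery state. The positions at age $t$ are then indexed by the $2^{\ell(t)}$ binary words of length $\ell(t)$. Along each infinite binary word we read an ordinary tour. Averaging over the positions proves the first assertion.

Apart from the initial draw, a position requires a call exactly when its predecessor is alive. Thus

$$
c_M=1+\sum_{1\le t<M}2^{\ell(t+1)}\,\mathbf P(T\ge t).
$$

The initial draw and the term $t=1$ contribute at most 2 together. For the other terms, use $2^{\ell(t+1)}\le2\cdot2^{\ell(t)}\le2t^\eta$. ∎

*Proof of Lemma 2.2.* Let $\mathcal F_j$ be the history of an ordinary tour up to age $j$. The left side of (1.2) is $\|\mathbf P(T\ge t\mid\mathcal F_j)\|_2^2$.

Given the branching tour, $W_J$ is the average of $\sum_{t\in J}\mathbf 1\{T\ge t\}$ along a uniformly random infinite binary word. Two independent words first differ at letter $i\ge1$ with probability $2^{-i}$. In that case the tours along them are $j_i$-twins, where $j_i=\lceil A^i\rceil-1$. Therefore

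$$
\mathbf EW_J^2=\sum_{i\ge1}2^{-i}\,\Big\|\sum_{t\in J}\mathbf P(T\ge t\mid\mathcal F_{j_i})\Big\|_2^2.\tag{3.2}
$$

If $\ell(t)=l$, then

$$
\|\mathbf P(T\ge t\mid\mathcal F_{j_i})\|_2\le\sqrt B\,A^{-l\alpha/2}A^{-\beta(l-i)_+/2}.
$$

For $l\ge i$ this follows from (1.2), and for $l<i$ it follows from the tail bound. At most $A^{l+1}$ ages have $\ell(t)=l$. For $l,m\in\mathbf Z$, define

$$
a_l=A^{l(2-\alpha-\eta)/2}\,\mathbf 1\{l\in\ell(J)\},\qquad w_m=2^{m/2}A^{-\beta m_+/2}.
$$

Apply the triangle inequality in $L^2$ to (3.2), and then Young's convolution inequality. Since $A^\eta=2$, this gives

$$
\mathbf EW_J^2\le A^2B\sum_{i\ge1}\Big(\sum_la_lw_{l-i}\Big)^2\le A^2B\Big(\sum_mw_m\Big)^2\sum_la_l^2.
$$

The assumption $\beta>\eta$ means that $2A^{-\beta}<1$. Hence

$$
\sum_mw_m=1+\sqrt2+\frac1{1-\sqrt{2A^{-\beta}}}\le\frac{2+\sqrt2}{1-\sqrt{2A^{-\beta}}},
$$

and $(2+\sqrt2)^2<12$. ∎

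*Proof of Lemma 2.3.* With $D=\mu-\mu'$,

$$
\mu(\mathcal X)\,\big(G(x)-G'(x)\big)=(1-G'(x))\,D(\theta\le x)-G'(x)\,D(\theta>x).
$$

The right side has absolute value at most $\|D\|$. ∎

*Proof of Lemma 2.4.* Let $\phi\ge0$ be convex and nondecreasing, and let $\xi_k$ be independent random signs. Given the measures, draw independent points $Y_k\sim\zeta_k/W_k$. Symmetrization [12, Lemma 6.3], followed by Jensen's inequality over the $Y_k$, gives

$$
\mathbf E\phi(\|D_K\|)\le\mathbf E\phi\Big(2\Big\|\sum_k\xi_k\zeta_k\Big\|\Big)\le\mathbf E\phi\Big(2\Big\|\sum_k\xi_kW_k\delta_{Y_k}\Big\|\Big).
$$

Condition on the pairs $(W_k,Y_k)$ and sort them by $\theta(Y_k)$. The last norm is at most the largest absolute partial sum of the $\xi_kW_k$, taken from either end. By Lévy's inequality, the maximum from one end exceeds $y$ with probability at most $2\mathbf P(|\sum_k\xi_kW_k|>y)$. Consequently,

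$$
\mathbf E\phi(\|D_K\|)\le4\,\mathbf E\phi\Big(2\Big|\sum_k\xi_kW_k\Big|\Big).\tag{3.3}
$$

Taking $\phi(y)=y^2$ proves the first claim.

Now suppose $W_k\le b$, and let $v=K\,\mathbf EW_1^2$. We have $\cosh y\le1+\frac9{16}y^2$ for $|y|\le1$. So for $0<\lambda\le1/(2b)$, inequality (3.3) gives

$$
\mathbf Ee^{\lambda\|D_K\|}\le8\,\big(\mathbf E\cosh(2\lambda W_1)\big)^K\le8e^{9\lambda^2v/4}.
$$

Choose $1/\lambda=\frac32\sqrt{v/L}+2b$. With probability at least $1-8e^{-L}$,

$$
\|D_K\|\le L/\lambda+\tfrac94\lambda v\le3\sqrt{vL}+2bL.
$$

It remains to replace $v$ by $\hat v=\sum_kW_k^2$. From $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we get $\mathbf Ee^{\lambda(v-\hat v)}\le e^{\lambda^2b^2v/2}$ for all $\lambda>0$. Thus $v\le\hat v+b\sqrt{2vL}$ with probability at least $1-e^{-L}$. On that event, $\sqrt v\le\sqrt{\hat v}+b\sqrt{2L}$. The claim follows because $3\sqrt2+2<25/4$. ∎

*Proof of Lemma 2.5.* Consider one run, drawn from an infinite iid sequence of cut tours $\zeta_1,\zeta_2,\dots$, and let $K^*$ be the number that finish. Put $K_0=\lfloor n'/(16c_M)\rfloor$. If $K_0=0$, the asserted bound exceeds 1, because $v_M\ge1$. Otherwise $K_0\ge n'/(32c_M)$, and Markov's inequality gives $\mathbf P(K^*<K_0)\le1/16$.

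For each measurable set, $D_K(\cdot)/K$ is a reverse martingale with respect to the exchangeable filtration. Hence $\|D_K\|/K$ is a reverse submartingale. Doob's inequality and Lemma 2.4 give

$$
\mathbf P\Big(\sup_{K\ge K_0}\frac{\|D_K\|}K>16\sqrt{\frac{v_M}{K_0}}\Big)\le\frac1{16}.
$$

So, with probability at least $7/8$, the measure $\mu=\frac1{K^*}\sum_{i\le K^*}\zeta_i$ satisfies

$$
\|\mu-(\mathbf ET)\pi\|\le16\sqrt{\frac{32c_Mv_M}{n'}}+\sum_{t>M}\mathbf P(T\ge t)\le91\sqrt{\frac{c_Mv_M}{n'}}+\frac{BM^{1-\alpha}}{\alpha-1}.
$$

Since $\mu(\mathcal X)\ge1$, Lemma 2.3 gives the same bound for the CDF from this run. The median obeys the bound whenever a majority of the runs do. At least half of the runs fail with probability at most $2^k8^{-k/2}=2^{-k/2}\le\delta$. ∎

*Proof of Lemma 2.6.* By the chain rule, the two laws of the whole transcript have relative entropy at most $n/(2N)=\frac12\log(1/\delta)$. If two laws have relative entropy at most $h$, then every test between them errs with probability at least $e^{-h}/4$ under one of them [17, Theorem 2.2]. Here that probability is $\sqrt\delta/4>\delta$.

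A radius smaller than half the distance between the two values of $F(1)$ would give a test with both error probabilities at most $\delta$, which is impossible. For both chains, $F(1)=1/\mathbf ET$ and $\mathbf ET\le\alpha/(\alpha-1)$. The distance is therefore at least $((\alpha-1)/\alpha)^2\Delta$. ∎

*Proof of Lemma 2.7.* For any real $q$, the derivatives of $\rho^q$ of order $i$ are $O(\rho^{q-i})$. Also, $\rho(x+z)/\rho(x)$ and its reciprocal are at most $1+|z|$. Write $\rho=\rho(x)$. Taylor's theorem gives

$$
\begin{aligned}
\rho(x+z)^q-\rho^q&=q\rho^{q-2}\,x\cdot z+\tfrac12z^{\mathsf T}(\nabla^2\rho^q)z+O(\rho^{q-3}),\\
1\wedge\big(\rho(x+z)/\rho\big)^{-d-\tau}&=1-(d+\tau)\rho^{-2}(x\cdot z)_++O(\rho^{-2}),
\end{aligned}
$$

where the implied constants are bounded by a polynomial in $|z|$. The second line is the acceptance probability. Multiply the two lines and average over $z\sim N(0,\sigma^2I)$, using $\mathbf E(x\cdot z)_+^2=\sigma^2|x|^2/2$. This yields

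$$
P\rho^q-\rho^q=\tfrac12\sigma^2\Big(\operatorname{tr}\nabla^2\rho^q-q(d+\tau)\rho^{q-4}|x|^2\Big)+O(\rho^{q-3}).
$$

Finally, $|x|^2=\rho^2-1$ and $\operatorname{tr}\nabla^2\rho^q=q(q+d-2)\rho^{q-2}+O(\rho^{q-4})$. ∎
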